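# Universal regression: minimum description length attains exactly twice the Bayes risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional linear regression with a Gaussian design, where the coefficients come from an unknown bounded stationary ergodic process. Zhu, Baron and Duarte conjectured that the MAP estimator under a *universal prior*, i.e. the minimum description length (MDL) estimator, has at most twice the risk of the Bayes estimator that knows the process. We prove this conjecture, with equality, at all but countably many signal-to-noise ratios. At the same points, an *ensemble* of MDL solutions attains the Bayes risk itself. The exceptional points cannot be removed: no estimator stays within a constant factor of the Bayes risk for every process. Our analysis perturbs the likelihood to show that every prior which explains the data optimally has a posterior concentrated on the same sphere. It also proves the replica formula for all bounded stationary ergodic priors.

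## 1 Introduction

We study the following regression task. The vector $\theta\in[-1,1]^n$ consists of the first $n$ terms of a stationary ergodic process with unknown law $P$, which we call a *source*. We observe $X\in\mathbb R^{m\times n}$ and
$$y=\sqrt\lambda\,X\theta+z. \tag{1}$$
Here $X$ has i.i.d. $\mathcal N(0,1/n)$ entries, $z\sim\mathcal N(0,I_m)$, and $\theta,X,z$ are independent. The signal-to-noise ratio $\lambda>0$ is known, and $m/n\to\delta\in(0,\infty)$. We assume no mixing, sparsity or parametric form for $P$. The risk of an estimator and the oracle benchmark are
$$R_n(\widehat\theta;P)=\frac1n\mathbb E\|\widehat\theta-\theta\|^2,\qquad \mathsf{mmse}_n(P)=R_n(\mathbb E_P[\theta\mid X,y];P).$$
Note that $\lambda R_n$ is the excess prediction error on a fresh sample.

A classical substitute for the unknown prior is a universal one. Let $\ell_n$ be a description length on a countable set $\mathcal W_n\subset\mathbb R^n$, such as Kolmogorov complexity or conditional empirical entropy. The MAP estimator under the prior proportional to $e^{-\ell_n}$ is
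$$\widehat\theta^{\mathrm{MDL}}\in\arg\min_{w\in\mathcal W_n}J(w),\qquad J(w)=\ell_n(w)+\tfrac12\|y-\sqrt\lambda Xw\|^2. \tag{2}$$
In denoising problems, where the design is the identity, Donoho [Don02] found that the least complex signal consistent with the data behaves like a posterior draw. Its risk is therefore twice the Bayes risk. Zhu, Baron and Duarte [ZBD15] (see also [BD11]) conjectured that $R_n(\widehat\theta^{\mathrm{MDL}};P)\le 2\,\mathsf{mmse}_n(P)+o(1)$ for Gaussian designs, and supported this by simulations. This leads to the following question.

> How close to the Bayes risk does MDL come, and can *one* estimator attain the Bayes risk of *every* source?

Our main result determines the risk of MDL for all universal codes (Definition 1 below).

**Theorem 1.1.** *For every source $P$ and every $\delta>0$, there is a countable set $\Lambda(P,\delta)$ with the following property. If $\lambda\notin\Lambda(P,\delta)$, then $\mathsf{mmse}_n(P)$ has a limit $M$, and for every universal code,*
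$$R_n(\widehat\theta^{\mathrm{MDL}};P)\to 2M.$$

Three comments are in order. First, the factor two is exact, so no choice of universal code improves it. Second, there is no lower bound on $\delta$, and underdetermined problems are included. Third, the proof applies to any $w$ that minimizes $J$ up to $o(n)$, and gives $\|w-\theta\|^2/n\to2M$ in probability.

We next identify $M$ and $\Lambda(P,\delta)$. We then remove the factor two, and finally show that an exceptional set is unavoidable.

### 1.1 Universal codes and the limiting Bayes risk

We only ask the code to compete with sources made of i.i.d. blocks. All logarithms are natural.

**Definition 1 (Universal code).** Functions $\ell_n:\mathcal W_n\to[0,\infty)$ form a *universal code* if $\sum_w e^{-\ell_n(w)}\le e^{o(n)}$ and the following holds. Fix $k\geq1$, a finitely supported pmf $\mu$ on $[-1,1]^k$, and $\varepsilon>0$. For all large $n$, whenever $v\in\mathbb R^n$ consists of $\lfloor n/k\rfloor$ blocks $v_j\in\operatorname{supp}\mu$ followed by zeros, some $w\in\mathcal W_n$ satisfies
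$$\|w-v\|\le\varepsilon\sqrt n,\qquad \ell_n(w)\le\sum_j\log\frac1{\mu(v_j)}+\varepsilon n.$$

Appendix A.1 checks this for two-part codes, Kolmogorov complexity, and conditional empirical entropy, which is the penalty used in [ZBD15].

Let $i_P(s)=\lim_n\frac1nI(\theta;\sqrt s\,\theta+g)$, where $g\sim\mathcal N(0,I_n)$ is independent of $\theta$. The limit exists by subadditivity. With $\psi(t)=t-1-\log t$, define
$$F_P(\lambda,\delta)=\min_{s>0}\Big\{i_P(s)+\frac\delta2\,\psi\Big(\frac s{\delta\lambda}\Big)\Big\}. \tag{3}$$
Let $\Lambda(P,\delta)$ be the set of $\lambda$ for which the minimizer is not unique. These are the first-order phase transitions.

**Proposition 1.2.** *For every source, $\frac1nI(\theta;y\mid X)\to F_P(\lambda,\delta)$. The set $\Lambda(P,\delta)$ is countable. If $\lambda\notin\Lambda(P,\delta)$ and $s^\star$ is the minimizer in (3), then $F_P(\cdot,\delta)$ is differentiable at $\lambda$ and*
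$$\mathsf{mmse}_n(P)\to M=\frac{\delta}{s^\star}-\frac1\lambda .$$

### 1.2 Removing the factor two

We will see that all near-minimizers of $J$ have nearly the same inner product with $\theta$. Among their averages, the shortest is therefore nearly the closest to $\theta$. This suggests the following procedure.

> **Algorithm 1: an MDL ensemble.**
> 1. Set aside $\lceil\sqrt n\rceil$ observations, and define $J$ from the remaining ones.
> 2. For each $r=1,\dots,n$, minimize $\sum_{a=1}^rJ(w_a)+\frac1r\|\bar w\|^2$ over $w_1,\dots,w_r\in\mathcal W_n$, where $\bar w=\frac1r\sum_aw_a$. Let $\widehat\theta_r$ be the projection of $\bar w$ onto $[-1,1]^n$.
> 3. Return the $\widehat\theta_r$ with the least squared error on the held-out observations, and call it $\widehat\theta^{\mathrm{ens}}$.

**Theorem 1.3.** *For every universal code, every source $P$ and every $\lambda\notin\Lambda(P,\delta)$,*
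$$R_n(\widehat\theta^{\mathrm{ens}};P)-\mathsf{mmse}_n(P)\to0.$$

### 1.3 Phase transitions

The restriction $\lambda\notin\Lambda(P,\delta)$ is needed in both theorems, and changing the estimator does not help.

**Theorem 1.4.** *For all $\lambda,\delta>0$ there is $c_0>0$ with the following property. Given any family of estimators indexed by $(m,n)$, there are a $\{\pm1\}$-valued source $P$ and sample sizes $m=m_n$ with $m_n/n\to\delta$ such that, along a subsequence,*
$$\mathsf{mmse}_n(P)\to0\qquad\text{and}\qquad R_n(\widehat\theta;P)\ge c_0 .$$

### 1.4 Related work

**Universal estimation.** The closest works are [Don02, BD11, ZBD15], discussed above. Complexity-minimizing estimators have recovery guarantees when there are enough measurements for almost lossless reconstruction [JMB14, JP17]. Those results do not compare with the Bayes risk at a fixed noise level. The work [MZB16] combines message passing with a universal denoiser and evaluates it numerically. General risk bounds for MDL go back to [BC91], and (2) is the regression analogue of fixed-slope lossy coding [YZB97].

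**Empirical Bayes regression.** For i.i.d. coefficients, the prior can be estimated consistently [MSS23, FGSW23, FSWW26], and vanishing regret against the Bayes oracle is known for a class of designs that includes Gaussian ones [FGSW23]. Theorem 1.3 allows arbitrary stationary ergodic dependence. For this class, even lossless compression admits no universal rate [Shi93]. To our knowledge, Theorem 1.1 is new even for i.i.d. coefficients.

**Replica formula.** For i.i.d. priors, (3) was proved in [RP19, BKM+19, BMDK20]. The last of these also relates prediction and estimation errors as in Lemma 2.3 below. For Markov and hidden Markov priors, [Tru23] gives an analysis by the non-rigorous replica method. Our proof of Proposition 1.2 follows the Hamilton–Jacobi approach, with convexity used to select the solution as in [CMX22].

**Tools.** We bound the numerator and denominator of a posterior separately, as in [GGV00], and use the no-hypercompression inequality [Bar85]. We describe posterior draws by channel simulation [HJMR10], using the exponential race of [LE18]. The penalty in Algorithm 1 resembles negative correlation learning [LY99]. Theorem 1.4 uses the threshold behavior of random codes in Gaussian noise (see, e.g., [MGS10]).

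## 2 Analysis via perturbed likelihoods

### 2.1 Preliminaries

It is useful to add a side observation $\zeta=\sqrt s\,\theta+g$, with $g\sim\mathcal N(0,I_n)$ independent of everything else. For a prior $P_n$ on $[-1,1]^n$, let
$$G_n(\lambda,s)=\tfrac1nI(\theta;y,\zeta\mid X).$$
We use the following fact [RPD18]: for bounded $\theta$, the map $S\mapsto I(\theta;S^{1/2}\theta+g)$ is concave on positive semidefinite matrices, and its gradient is half the expected posterior covariance. Taking $S=\lambda X^\top X+sI$ shows that $G_n$ is jointly concave, with
$$2\partial_sG_n=\tfrac1n\mathbb E\|\theta-\mathbb E[\theta\mid X,y,\zeta]\|^2\le 1,\qquad 0\le2\partial_\lambda G_n\le\frac{m}{n(1+\lambda)}. \tag{4}$$
The last bound follows by estimating each coordinate of $X\theta$ linearly from the same coordinate of $y$.

For $\theta\in[-1,1]^n$ and a prior $\nu$ on $[-1,1]^n$, define
$$L(\theta,\nu)=-\frac1n\log\int\exp\Big(-\tfrac12\|\sqrt\lambda X(\theta-w)+z\|^2-\tfrac12\|\sqrt s(\theta-w)+g\|^2\Big)\nu(dw).$$
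Let $\bar L(\theta,\nu)$ be its mean over $(X,z,g)$. Constants $C$ may depend on $\lambda$, $s$ and $\sup_n m/n$.

**Lemma 2.1.**

*(a) For fixed $\theta$ and $\nu$, $\operatorname{Var}L\le C/n$ and $|\partial\bar L/\partial\theta_i|\le C/n$.*

*(b) Applying the same coordinate permutation to $\theta$ and $\nu$ leaves $\bar L$ unchanged. If $\|\theta-\theta'\|\le\eta\sqrt n$ and $\nu,\nu'$ have a coupling at distance at most $\eta\sqrt n$ almost surely, then $\mathbb E|L(\theta,\nu)-L(\theta',\nu')|\le C\eta$.*

*(c) If $\theta\sim P_n$, then $\mathbb EL(\theta,P_n)=G_n(\lambda,s)+\frac{m+n}{2n}$, and $\mathbb E|L(\theta,P_n)-L(\theta,\nu)|\le(\mathsf{KL}(P_n\|\nu)+1)/n$.*

We call a sequence of priors $P_n$, indexed by any infinite set of $n$, *stable* if the following hold for $\theta\sim P_n$:

- $\|\theta\|^2/n$ converges in probability to a constant $\rho$.
- $G_n(0,s)$ converges for every $s\ge0$ to a limit $i(s)$.
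- $L(\theta,P_n)-\mathbb EL(\theta,P_n)\to0$ in $L^1$ for all $\lambda,s\ge0$, whenever $m/n$ has a finite positive limit.

**Lemma 2.2.** *The marginals of every source form a stable sequence.*

### 2.2 Contraction to a sphere

At a fixed noise level, the posterior need not contract to $\theta$. The next lemma, which is our main step, shows that it contracts to a sphere in a hyperplane orthogonal to $\theta$. The sphere is the same for every prior whose marginal likelihood has the optimal exponent.

**Lemma 2.3.** *Let $(P_n)$ be stable and $\theta\sim P_n$. Fix $s\ge0$. Suppose that $G_n(\cdot,s)\to G(\cdot,s)$ pointwise and that $G(\cdot,s)$ is differentiable at $\lambda>0$. Define $M\in[0,1]$ and $K$ by*
$$2\partial_\lambda G(\lambda,s)=\frac{\delta M}{1+\lambda M},\qquad K=G(\lambda,s)-G(0,s)+\frac\delta2 ,$$
*and let*
$$\mathcal B_\eta=\Big\{w:\ \Big|\tfrac1n\|w\|^2-\rho\Big|>\eta\ \text{ or }\ \Big|\tfrac1n\langle\theta,w\rangle-(\rho-M)\Big|>\eta\Big\}.$$
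*For each $\eta>0$ there is $c>0$ such that, for any probability measures $\nu_n$ on $\mathbb R^n$ depending only on $\zeta$,*
$$\mathbb P\Big(\int_{\mathcal B_\eta}e^{-\frac12\|y-\sqrt\lambda Xw\|^2}\nu_n(dw)\le e^{-n(K+c)}\Big)\to1 .$$
*The integral over all of $\mathbb R^n$ is at most $e^{-nK+o_P(n)}$, with equality when $\nu_n$ is the law of $\theta$ given $\zeta$. Consequently, $\frac1n\mathbb E\|\theta-\mathbb E[\theta\mid X,y,\zeta]\|^2\to M$.*

The idea is that no model describes data much more briefly than their true law does. An optimal description must therefore be stationary under small perturbations of the model and of the data. Five perturbations give five equations, and these determine $\|w\|$ and $\langle\theta,w\rangle$. One of them rotates the noise into the design along the direction of $\theta$. This turns information about the residuals into information about the estimation error.

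### 2.3 Short descriptions of posterior draws

It remains to show that a *single* point of $\mathcal W_n$ attains the optimal exponent. A quantization of $\theta$ is in general too expensive. We instead describe posterior draws at a cost equal to the mutual information.

**Lemma 2.4.** *For every source, every universal code, and all fixed $r\ge1$ and $\gamma\ge0$,*
$$\mathbb E\min_{w_1,\dots,w_r\in\mathcal W_n}\Big\{\sum_{a=1}^rJ(w_a)+\gamma\|\bar w\|^2\Big\}\le r\Big(I(\theta;y\mid X)+\frac m2\Big)+\gamma n\Big(\rho-\big(1-\tfrac1r\big)\mathsf{mmse}_n\Big)+o(n).$$

**Proof of Theorem 1.1, assuming Proposition 1.2 and the lemmas.** The sublevel sets of $\ell_n$ are finite, so all minima are attained. Write $J^\star=\min J$. By Proposition 1.2, Lemma 2.3 applies with $s=0$ and $K=F_P(\lambda,\delta)+\delta/2$.

Take $\nu_n\propto e^{-\ell_n}$, whose normalizing constant is at most $e^{o(n)}$. The bound on the full integral gives $J^\star/n\ge K-o_P(1)$. Lemma 2.4 with $r=1$ and $\gamma=0$ gives $\mathbb EJ^\star/n\le K+o(1)$. Since $J^\star\ge0$, we conclude that
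$$J^\star/n\to K\quad\text{in }L^1. \tag{5}$$
The bound on $\mathcal B_\eta$ now shows that, with probability tending to one,
$$J(w)\le J^\star+cn/2\quad\Longrightarrow\quad w\notin\mathcal B_\eta . \tag{6}$$
As $\eta$ is arbitrary, $D:=\|\widehat\theta^{\mathrm{MDL}}-\theta\|^2/n$ converges in probability to $2\rho-2(\rho-M)=2M$.

To pass to expectations, let
$$S=\sum_we^{-J(w)}\big(2+\lambda\|\theta-w\|^2/n\big)^{m/2}.$$
A Gaussian integral gives $\mathbb ES=\sum_we^{-\ell_n(w)}\le e^{o(n)}$, and clearly $2+\lambda D\le S^{2/m}e^{2J^\star/m}$. Definition 1, applied to the point mass at zero, provides a deterministic $w_0$ with $\|w_0\|^2\le n$ and $\ell_n(w_0)\le n$. Hence $J^\star$ is stochastically dominated by $n+\frac12(1+4\lambda)\chi^2_m$. By Cauchy–Schwarz and Jensen's inequality, for large $n$,
$$\mathbb E(2+\lambda D)^2\le(\mathbb ES)^{4/m}\big(\mathbb Ee^{8J^\star/m}\big)^{1/2}=O(1).$$
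Thus $D$ is uniformly integrable and $\mathbb ED\to2M$. ∎

**Proof of Theorem 1.3.** Removing $h=\lceil\sqrt n\rceil$ observations changes neither $\delta$ nor $M$. Fix $\eta>0$, let $c$ be as in (6), and fix $r\ge4/c$. Let $w_1,\dots,w_r$ be the minimizer in step 2. Since $\sum_aJ(w_a)\ge rJ^\star$, Lemma 2.4 with $\gamma=1/r$ and (5) give
$$\mathbb E\|\bar w\|^2/n\le\rho-M+M/r+o(1).$$
Next compare the minimizer with $r$ copies of $\widehat\theta^{\mathrm{MDL}}$. With probability tending to one, every $a$ satisfies
$$J(w_a)-J^\star\le\|\widehat\theta^{\mathrm{MDL}}\|^2/r\le2n/r\le cn/2 ,$$
and then (6) gives $\langle\theta,\bar w\rangle/n\ge\rho-M-\eta$. Projection onto the cube does not increase the loss, and it bounds the normalized loss by $4$. Therefore
$$R_n(\widehat\theta_r;P)\le\rho-2(\rho-M-\eta)+(\rho-M+M/r)+o(1)=M+M/r+2\eta+o(1).$$

Condition on $\theta$ and the training data. The mean held-out squared error of each candidate $\widehat\theta_{r'}$ is distributed as $(1+\lambda\|\widehat\theta_{r'}-\theta\|^2/n)\chi^2_h/h$. The $\chi^2$ tail bound and a union bound over the $n$ candidates show that the selected one has loss within $o_P(1)$ of the best. As the losses are bounded, $\limsup_n R_n(\widehat\theta^{\mathrm{ens}};P)\le M+M/r+2\eta$. Let $r\to\infty$ and $\eta\to0$. The matching lower bound is $R_n\ge\mathsf{mmse}_n$. ∎

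## 3 Discussions

### 3.1 Normalization of the design

In [ZBD15], the design entries have variance $1/m$ and the noise has variance $\sigma^2$. This is (1) with $\lambda_n=n/(m\sigma^2)$, which converges to $1/(\delta\sigma^2)$. Changing $\sqrt\lambda$ by $o(1)$ changes $L$ by $o(1)$ in $L^1$, by (9) below. The limits used in the proof of Lemma 2.3 are thus unaffected, and Theorems 1.1 and 1.3 hold in this normalization as well.

### 3.2 Limitations

Our results are asymptotic and hold for each fixed source. The estimators use exhaustive search, and we make no claim about efficient computation. The rotation in Lemma 2.3 requires a Gaussian design. Finally, the sample sizes in Theorem 1.4 approach $\delta n$ in a way that depends on the estimator. We do not know whether the same impossibility holds for $m=\lfloor\delta n\rfloor$.

## A Deferred proofs for Section 1

This appendix uses Lemmas 2.1–2.3. Their proofs in Appendix B do not depend on it.

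### A.1 Examples of universal codes

Consider the two-part code that first names $k$ and a pmf with rational atoms and weights, and then encodes the blocks. It is universal by rational approximation of $\mu$. Prefix Kolmogorov complexity on $\mathbb Q^n$ satisfies Kraft's inequality and exceeds this code length by at most $O(\log n)$, so it is universal too.

Next let $\mathcal A_n$ be a finite grid covering $[-1,1]$ with mesh tending to zero. Let $q\to\infty$ with $|\mathcal A_n|^{q+1}\log n=o(n)$. For $w\in\mathcal A_n^n$, set $\ell_n(w)=nH_q(w)$, where $H_q$ is the order-$q$ conditional empirical entropy computed from cyclic windows.

The words with a given window type contribute at most $|\mathcal A_n|^q$ to $\sum_we^{-\ell_n(w)}$. There are at most $(n+1)^{|\mathcal A_n|^{q+1}}$ types, so the sum is $e^{o(n)}$.

Given $v$ as in Definition 1, round it to $w\in\mathcal A_n^n$. Then $(q+1)H_q(w)$ is at most the cross entropy of the windows of $w$ against any pmf. Use the equal mixture of the uniform pmf and the window law of a randomly shifted concatenation of rounded $\mu$-blocks. Each block meets at most $q+k$ windows, and $O(q+k)$ windows meet the end of the word. Hence
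$$nH_q(w)\le\frac{q+k}{q+1}\sum_j\log\frac1{\mu(v_j)}+\frac{n\log(2k)}{q+1}+O\big((q+k)\log|\mathcal A_n|\big),$$
which verifies Definition 1.

### A.2 Proof of Proposition 1.2

We prove the proposition for every stable sequence, with $i$ in place of $i_P$. By (4), every subsequence of $G_n$ has a further subsequence that converges locally uniformly to a concave Lipschitz function $G$, with $G(0,s)=i(s)$. Put
$$H(u,M)=\frac{\delta M}{1+uM},$$
which is concave in $M\ge0$. At an interior point where $G$ is differentiable, concavity gives $\partial_sG_n\to\partial_sG$. The last statement of Lemma 2.3 and (4) then give
$$2\partial_\lambda G=H(\lambda,2\partial_sG). \tag{7}$$
For $S\in(0,\delta\lambda]$, let $M_S=\delta/S-1/\lambda\geq0$. Direct integration gives
$$\int_0^\lambda\partial_MH(u,M_S)\,du=S,\qquad\int_0^\lambda H(u,M_S)\,du-SM_S=\delta\,\psi\Big(\frac S{\delta\lambda}\Big). \tag{8}$$

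*Upper bound.* Fix $S$, let $v(u)=\partial_MH(u,M_S)$, and consider the curve $s(u)=s_0+\int_u^\lambda v$. By Fubini's theorem, for almost every $s_0>0$, equation (7) holds at almost every point $(u,s(u))$. At such a point, with $M=2\partial_sG$, concavity of $H$ gives
$$2\frac d{du}G(u,s(u))=H(u,M)-Mv(u)\le H(u,M_S)-M_Sv(u).$$
Integrate, use (8), and let $s_0\downarrow0$. This yields $G(\lambda,0)\le i(S)+\frac\delta2\psi(\frac S{\delta\lambda})$.

*Lower bound.* Any point $(u,s)$ is a limit of points where (7) holds. So $2G$ has a supergradient there of the form $(H(u,M),M)$ with $M\in[0,1]$. Let $v=\partial_MH(u,M)$ and $0<h\le u$. For every $M'\ge0$,
$$2G(u,s)-2G(u-h,s+hv)\ge h\big[H(u,M)-Mv\big]\ge h\big[H(u,M')-M'v\big].$$
Take $\lambda/h$ to be an integer and iterate from $(\lambda,0)$. The iteration ends at a point $(0,S)$ with $\delta\lambda/(1+\lambda)^2\le S\le\delta\lambda$, and the path does not depend on $M'$. Choose $M'=M_S$, which is bounded uniformly in $h$, and sum the inequalities. By (8),
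$$G(\lambda,0)\ge i(S)+\tfrac\delta2\psi\big(\tfrac S{\delta\lambda}\big)-O(h).$$
Let $h\to0$. Since $i$ is nondecreasing, no $s>\delta\lambda$ is a minimizer in (3). Hence every subsequential limit of $G_n(\lambda,0)$ equals $F(\lambda,\delta)$, which proves convergence.

By Danskin's theorem, the one-sided derivatives of $F$ in $\lambda$ are the extreme values of $\frac\delta{2\lambda}(1-\frac{s}{\delta\lambda})$ over the minimizers $s$ in (3). Thus $\Lambda$ is exactly the set where the concave function $F(\cdot,\delta)$ is not differentiable, and it is countable. Outside $\Lambda$, Lemma 2.3 with no side observation gives $\mathsf{mmse}_n\to M$, where $\frac{\lambda M}{1+\lambda M}=1-\frac{s^\star}{\delta\lambda}$. That is, $M=\delta/s^\star-1/\lambda$. ∎

### A.3 Proof of Theorem 1.4

Fix $\lambda$ and drop it from the notation. By projection, we may assume that the estimators take values in $[-1,1]^n$. Substituting $s=\delta\lambda t$ in (3) shows that $F_P(\delta)$ is concave and nondecreasing in $\delta$.

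For i.i.d. uniform signs, $F_P(\delta)\le i_P(\delta\lambda)<\log2$, while $F_P(\delta')\to\log2$ as $\delta'\to\infty$. So its right derivative at $\delta$ exceeds some $c>0$. Call a $\{\pm1\}$-valued source *steep* if the right derivative of $F_P$ at $\delta$ exceeds this $c$. Set $c_0=c/\lambda$.

**Step 1: block sources.** For a law $\mu$ on $\{\pm1\}^k$, let $\widetilde\mu$ be the concatenation of i.i.d. $\mu$-blocks, shifted by a uniform phase in $\{0,\dots,k-1\}$. This is a source with $i_{\widetilde\mu}(s)=I(\mu;s)/k$, where $I(\mu;s)=I(\theta;\sqrt s\,\theta+g)$ for $\theta\sim\mu$.

Suppose that $I(\mu_k;s)/k\to i(s)$ for all $s$. We claim that the length-$n$ marginals $Q$ of $\widetilde\mu_k$, with $n=k^2$, are stable with limit $i$. Let $Q^\phi$ be the marginal given the phase $\phi$.

- Under $Q^\phi$, the vector $\theta$ has at most $k+1$ independent pieces of length at most $k$. Lemma 2.1(a) and the Efron–Stein inequality give $\operatorname{Var}L(\theta,Q^\phi)=O(1/k)$.
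- The law $Q^\phi$ can be coupled with a cyclic rotation of $Q^0=\mu_k^{\otimes k}$ so that at most $k$ coordinates differ. By Lemma 2.1(b), the means of $L$ for different phases differ by $O(k^{-1/2})$.
- Since $\mathsf{KL}(Q^\phi\|Q)\le\log k$, Lemma 2.1(c) allows us to replace the prior $Q^\phi$ by $Q$ at an $L^1$ cost of $o(1)$.

These three facts prove the claim.

**Step 2: a hidden codebook.** Let $P$ be steep, let $U$ be a weak neighborhood of $P$, and let $\varepsilon>0$. We show that there are a steep $P'\in U$ and a pair $(m,n)$, with $n$ arbitrarily large, such that
$$|m/n-\delta|<\varepsilon,\qquad\mathsf{mmse}_n(P')<\varepsilon,\qquad R_n(\widehat\theta;P')>c_0. \tag{$*$}$$
The right derivative of a concave function is right-continuous. We can therefore choose $\delta<\delta_0<\delta_1<\delta+\varepsilon$ such that the right derivative of $F_P$ at $\delta_1$ exceeds $c$. Choose $R$ with $F_P(\delta_0)<R<F_P(\delta_1)$.

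Draw $N=\lceil e^{kR}\rceil$ independent words from the length-$k$ marginal $P_k$, and let $\mu_k$ be their empirical law. Set $n=k^2$ and $m=\lfloor\delta_1n\rfloor$. This random codebook has three properties as $k\to\infty$.

(i) *$\widetilde\mu_k\to P$ weakly, in probability.* For fixed $l$, the length-$l$ marginal of $\widetilde\mu_k$ is within $O(l/k)$ of an average of $N$ independent pmfs with mean $P_l$.

(ii) *$I(\mu_k;s)/k\to\min\{i_P(s),R\}$ in probability, locally uniformly in $s$.* Send a uniformly chosen codeword through the Gaussian channel. Let $\iota$ be the information density, computed under $P_k$, between that codeword and the output. Let $\Sigma$ be the sum of the exponentiated information densities of the other codewords, so that $\mathbb E\Sigma\le N$. Conditionally on the codebook,
$$I(\mu_k;s)=\mathbb E\log\frac{Ne^\iota}{e^\iota+\Sigma}\ge\mathbb E\min\{\iota,\log N\}-\mathbb E\log(1+\Sigma/N).$$
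The subtracted term is nonnegative and has mean at most $\log2$. Lemma 2.2 at $\lambda=0$ gives $\iota/k\to i_P(s)$ in $L^1$. This proves the lower bound in probability. Concavity of mutual information in the input law gives $\mathbb EI(\mu_k;s)\le\min\{I(P_k;s),\log N\}$, and convergence follows. It is locally uniform because all these functions are $\frac12$-Lipschitz in $s$.

(iii) *For large $k$, $R_n(\widehat\theta;\widetilde\mu_k)>c_0$ with probability at least $c_0/4$.* A window of length $n$ repeats a codeword index with probability at most $(k+1)^2/N$. Averaged over the codebook, its law is therefore within $o(1)$ in total variation of the marginal of $\widetilde{P_k}$. The mean risk is thus at least $\mathsf{mmse}_n(\widetilde{P_k})-o(1)$.

By Step 1 and Appendix A.2, the normalized mutual information of these marginals converges to $F_P$ at every sampling ratio. By the Gaussian bound on entropy, each observation after the $m$-th adds at most $\frac\lambda2\mathsf{mmse}_n(\widetilde{P_k})$ to the mutual information. Comparing the ratio $\delta_1$ with a slightly larger one gives $\liminf\mathsf{mmse}_n(\widetilde{P_k})>2c/\lambda=2c_0$. As the risk is at most $4$, (iii) follows.

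By a diagonal argument, we can now fix deterministic codebooks for which the limits in (i) and (ii) hold and $R_n(\widehat\theta;\widetilde\mu_k)>c_0$ for all large $k$.

Replacing $i_P$ by $\min\{i_P,R\}$ in (3) replaces $F_P$ by $\min\{F_P,R\}$. At the ratio $\delta_1$, the unique minimizer is then $s=\delta_1\lambda$. Step 1 and Appendix A.2 give $\mathsf{mmse}_n(\widetilde\mu_k)\to0$. Moreover, (ii) and $F_P(\delta_0)<R$ give
$$F_{\widetilde\mu_k}(\delta_0)-F_{\widetilde\mu_k}(\delta)\to F_P(\delta_0)-F_P(\delta)>c(\delta_0-\delta).$$
By concavity, $\widetilde\mu_k$ is steep for large $k$. So $P'=\widetilde\mu_k$ satisfies $(*)$.

**Step 3: a single source.** The stationary laws on $\{\pm1\}^{\mathbb N}$ form a compact metrizable space, in which the ergodic laws are a countable intersection $\bigcap_jO_j$ of open sets [Par61]. For fixed $(m,n)$, the conditions $(*)$ are open in $P'$.

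Start from i.i.d. signs and apply Step 2 repeatedly with $\varepsilon=1/j$. We obtain pairs $(m_j,n_j)$ with $n_j$ increasing, and nested closed sets $V_j\subset O_j$. Each $V_j$ is a neighborhood of a steep source, and $(*)$ holds throughout $V_j$ for $(m_j,n_j)$. By compactness, there is $P\in\bigcap_jV_j$. It is ergodic and satisfies $(*)$ for every $j$. Take $m_n=\lceil\delta n\rceil$ at the remaining values of $n$. ∎

## B Deferred proofs for Section 2

### B.1 Proof of Lemma 2.1

The variable $W=1+\|X\|_{\mathrm{op}}^2+(\|z\|^2+\|g\|^2)/n$ has bounded mean. For vectors $d,d'$ of norm $O(\sqrt n)$,
$$\big|\|Xd+z\|^2-\|Xd'+z\|^2\big|+\big|\|d+g\|^2-\|d'+g\|^2\big|\le CW\sqrt n\,\|d-d'\|. \tag{9}$$
This proves the second part of (b). The first part follows from exchangeability of the columns of $X$ and of the coordinates of $g$.

For (a), put $d=\theta-w$ and $e=\sqrt\lambda Xd+z$. Write $\langle\cdot\rangle$ for the average over $w$ under the normalized integrand in $L$. The gradients of $L$ in $z$, $g$ and $\sqrt nX$ are
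$$\frac{\langle e\rangle}n,\qquad\frac{\langle\sqrt s\,d+g\rangle}n,\qquad\frac{\sqrt\lambda\,\langle ed^\top\rangle}{n^{3/2}}.$$
Each has squared norm at most $CW/n$, so the Gaussian Poincaré inequality gives the variance bound. Next,
$$n\frac{\partial L}{\partial\theta_i}=\sqrt\lambda\sum_aX_{ai}\langle e_a\rangle+\sqrt s\,\langle\sqrt s\,d_i+g_i\rangle ,$$
and Gaussian integration by parts gives
$$\mathbb E\,X_{ai}\langle e_a\rangle=\frac{\sqrt\lambda}n\,\mathbb E\big[\langle d_i\rangle-\langle e_a^2d_i\rangle+\langle e_a\rangle\langle e_ad_i\rangle\big].$$
Since $|d_i|\le2$ and $\|e\|^2\le CWn$, the sum over $a$ is bounded. This proves (a).

For (c), note that $nL(\theta,\nu)+\frac{m+n}2\log(2\pi)$ is minus the log density of $(y,\zeta)$ given $X$ under the prior $\nu$. This gives the identity. The inequality follows from data processing and $\mathbb E_p|\log(p/q)|\le\mathsf{KL}(p\|q)+1$. ∎

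### B.2 Proof of Lemma 2.2

The first two conditions of stability follow from the ergodic theorem and subadditivity. For the third, Lemma 2.1(b) allows us to quantize the source, so we assume a finite alphabet.

Let $T$ be the shift, and regard $f_n=\bar L(\theta,P_n)$ as a function of the infinite sequence. A shift and a cyclic rotation of a length-$n$ word differ in one coordinate. Stationarity of the prior and Lemma 2.1(b) therefore give
$$|f_n\circ T-f_n|\le C/\sqrt n. \tag{10}$$
Fix $k$, and let $Q$ be the law of i.i.d. $P_k$-blocks truncated to length $n$. Let $\varepsilon_k$ be the entropy of $P_k$ divided by $k$, minus the entropy rate. Then $\mathsf{KL}(P_n\|Q)/n\to\varepsilon_k$, and $\varepsilon_k\to0$ as $k\to\infty$. By Lemma 2.1(c),
$$\mathbb E|f_n-\bar L(\theta,Q)|\le\varepsilon_k+o(1).$$

Let $\tau_n(\theta)$ be the empirical law of the complete $k$-blocks of $\theta$. The prior $Q$ is invariant under permutations of these blocks. Lemma 2.1(a) and (b) thus give
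$$|\bar L(\theta,Q)-\bar L(\theta',Q)|\le C\big(\|\tau_n(\theta)-\tau_n(\theta')\|_1+k/n\big).$$
By Birkhoff's theorem for $T^k$, $\tau_n$ converges almost surely to a possibly random limit $\tau$ with $\tau\circ T^k=\tau$. Put $h_n=\mathbb E[\bar L(\theta,Q)\mid\tau]$. Apply the last display to two sequences that are conditionally i.i.d. given $\tau$. This gives $\mathbb E|\bar L(\theta,Q)-h_n|\to0$, so $\mathbb E|f_n-h_n|\le\varepsilon_k+o(1)$.

The function $c_n=\frac1k\sum_{j<k}h_n\circ T^j$ is $T$-invariant, hence almost surely constant. By (10) and stationarity, $\mathbb E|f_n-c_n|\le\varepsilon_k+o(1)$. Letting $k\to\infty$ shows that $\mathbb E|f_n-\mathbb Ef_n|\to0$. The variance bound in Lemma 2.1(a) completes the proof. ∎

### B.3 Proof of Lemma 2.3

By (4), $M$ is well defined and lies in $[0,1]$. Write
$$e=y-\sqrt\lambda Xw,\qquad p=\frac M{1+\lambda M},\qquad K(\lambda')=G(\lambda',s)-G(0,s)+\frac\delta2 .$$
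Then $K(\lambda)=K$ and $K'(\lambda)=\delta p/2$.

**Step 1: comparison with the true likelihood.** Suppose that, given $(\theta,\zeta)$, the pair $(X',y')$ follows (1) with parameter $\lambda'$ and noise $z'$. Let
$$Z=\int e^{-\frac12\|y'-\sqrt{\lambda'}X'w\|^2}P_n(dw\mid\zeta).$$
Then $-\frac1n\log Z$ equals $L(\theta,P_n)$ at $(\lambda',s)$, minus $L(\theta,P_n)$ at $(0,s)$, plus $\|z'\|^2/(2n)$. By stability and Lemma 2.1(c), it converges in probability to $K(\lambda')$. This proves the equality stated in the lemma.

Let $q_w(X,y)\ge0$ satisfy $\mathbb E_X\int q_w(X,y)\,dy=(2\pi)^{m/2}$ for every $w$. Given $(X',\zeta)$, the density of $y'$ is $(2\pi)^{-m/2}Z$. Hence $Z^{-1}\int q_w(X',y')\nu_n(dw)$ has mean one, and Markov's inequality gives
$$\int q_w(X',y')\,\nu_n(dw)\le e^{-nK(\lambda')+o_P(n)}. \tag{11}$$
Taking $q_w=q_w^0:=\exp(-\frac12\|y-\sqrt\lambda Xw\|^2)$ and the original data bounds the full integral.

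**Step 2: localization.** We have $\mathbb E_{X,z}\,q^0_w=(2+\lambda\|\theta-w\|^2/n)^{-m/2}$. By Markov's inequality, for a large constant $B$, the region $\|w\|>B\sqrt n$ contributes at most $e^{-n(K+1)}$ with probability tending to one. We therefore restrict to the ball $\|w\|\le B\sqrt n$.

We also work on the event $\{\|X\|_{\mathrm{op}}\le C,\ \|z\|\le C\sqrt n\}$, whose probability tends to one. All vectors below then have norm $O(\sqrt n)$, uniformly in $w$.

**Step 3: five perturbations.** Fix a small $t$ of either sign. We apply (11) in five ways, each with an associated statistic $\Delta_j(w)$.

1. *Signal strength.* Use $q^0_w$ and the data $(X,y+tX\theta)$, for which $\lambda'=(\sqrt\lambda+t)^2$. The residual becomes $e+tX\theta$, and $K(\lambda')=K+t\delta\sqrt\lambda\,p+o(t)$. Set $\Delta_1=\langle e,X\theta\rangle-m\sqrt\lambda\,p$.

2. *Scale of the response.* Use the original data and $q_w=(1+t)^m\exp(-\frac12\|(1+t)y-\sqrt\lambda Xw\|^2)$. Set $\Delta_2=\langle e,y\rangle-m$.

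3. *Scale of the fit.* Use the original data and $q_w=\exp(-\frac12\|y-(1-t)\sqrt\lambda Xw\|^2)$. Set $\Delta_3=\langle e,y-e\rangle$.

4. *Scale of the design along $w$.* For fixed $w\ne0$, the variable $\chi=n\|Xw\|^2/\|w\|^2$ has law $\chi^2_m$. Use the original data and $q_w=(1+t)^{m/2}\exp(-t\chi/2)\,q_w^0$. Set $\Delta_4=(\chi-m)/2$. For $w=0$, use $q^0_w$ and $\Delta_4=0$.

5. *Rotation of the noise into the design.* Let $\xi=\theta/\|\theta\|$, or a fixed unit vector if $\theta=0$, and let $u=\sqrt nX\xi$. Given $(\theta,\zeta)$, the vectors $u$ and $z$ are independent standard Gaussians, independent of $X(I-\xi\xi^\top)$. Put
$$u'=u\cos t+z\sin t,\qquad z'=z\cos t-u\sin t,\qquad X'=X+\frac{(u'-u)\xi^\top}{\sqrt n}.$$
Then $(X',z')$ has the same conditional law as $(X,z)$. Use $q_w^0$ and the data $(X',\sqrt\lambda X'\theta+z')$, for which $\lambda'=\lambda$. With $\beta=\sqrt{\lambda/n}\,\langle\xi,\theta-w\rangle=O(1)$, the residual becomes
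$$e+\beta(u'-u)+(z'-z)=e+t(\beta z-u)+O(t^2\sqrt n).$$
Set $\Delta_5=\langle e,\beta z-u\rangle$.

In each case, expanding the logarithm of the integrand in (11) to first order in $t$ gives
$$\int_{\|w\|\le B\sqrt n}\exp\big(-\tfrac12\|e\|^2-t\Delta_j\big)\,\nu_n(dw)\le\exp\big(-nK+n\,a(t)+o_P(n)\big),$$
where $a(t)=o(|t|)$ is deterministic and does not depend on $\nu_n$.

Given $\eta'>0$, fix $t>0$ with $a(\pm t)\le t\eta'/2$, and use the last display for both $t$ and $-t$. It follows that the part of the ball where $\max_j|\Delta_j|>\eta'n$ contributes at most
$$10\exp\big(-nK-nt\eta'/2+o_P(n)\big).$$

**Step 4: solving the equations.** Suppose that $w$ lies in the ball and $\max_j|\Delta_j|\le\eta'n$. The bounds on $\Delta_1$ and $\Delta_2$ give
$$\langle e,X\theta\rangle=m\sqrt\lambda\,p+O(\eta'n),\qquad\langle e,z\rangle=\langle e,y\rangle-\sqrt\lambda\langle e,X\theta\rangle=m(1-\lambda p)+O(\eta'n).$$
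Multiplying $\Delta_5$ by $\|\theta\|/\sqrt n\le1$ gives
$$\sqrt\lambda\,\frac{\langle\theta,\theta-w\rangle}n\,\langle e,z\rangle-\langle e,X\theta\rangle=O(\eta'n).$$
Since $1-\lambda p\ge1/(1+\lambda)$, we obtain
$$\frac{\langle\theta,\theta-w\rangle}n=\frac p{1-\lambda p}+O(\eta')=M+O(\eta').$$
Next, $\|y\|^2=m(1+\lambda\rho)+o_P(n)$, and
$$\lambda\frac{\|w\|^2}n(m+2\Delta_4)=\lambda\|Xw\|^2=\|y-e\|^2=\|y\|^2-m-\Delta_2-\Delta_3 .$$
Hence $\|w\|^2/n=\rho+O(\eta')+o_P(1)$, uniformly in $w$. If $\eta'$ is small enough, then with probability tending to one no such $w$ belongs to $\mathcal B_\eta$. Together with Steps 2 and 3, this proves the bound on $\mathcal B_\eta$.

Finally, take $\nu_n=P_n(\cdot\mid\zeta)$. The posterior mass of $\mathcal B_\eta$ tends to zero in probability for each $\eta$. A posterior draw $w$ therefore satisfies $\|w-\theta\|^2/n\to2M$ in probability. This variable is bounded, and its mean is twice the Bayes risk, which proves the last statement. ∎

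### B.4 Proof of Lemma 2.4

In this proof, constants may also depend on $r$ and $\gamma$.

**Step 1: an exponential race.** We recall the construction of [LE18]. Let $\mu$ be a pmf with finite support $\mathcal S$, and let $(E_a)_{a\in\mathcal S}$ be i.i.d. standard exponentials. Let $\omega$ be the ordering of $\mathcal S$ by increasing $E_a/\mu(a)$.

For any pmf $\nu$ on $\mathcal S$, the winner $a^\star=\arg\min_aE_a/\nu(a)$ has law $\nu$. The winning time $T$ is standard exponential and independent of $a^\star$. Given $a^\star=a$ and $T$, the variables $E_{a'}-\nu(a')T$ for $a'\ne a$ are standard exponentials. So $a'$ precedes $a$ in $\omega$ with probability at most $\mu(a')T\nu(a)/\mu(a)$. Summing over $a'$ and using Jensen's inequality twice gives
$$\mathbb E\log\operatorname{rank}_\omega(a^\star)\le\sum_a\nu(a)\log\Big(1+\frac{\nu(a)}{\mu(a)}\Big)\le\mathsf{KL}(\nu\|\mu)+\log2. \tag{12}$$
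Let $\Omega$ be the finite set of orderings of $\mathcal S$. Each $\omega\in\Omega$ defines a pmf $\mu_\omega(a)=1/(\mathsf h\operatorname{rank}_\omega(a))$, where $\mathsf h\le1+\log|\mathcal S|$ is the harmonic sum.

**Step 2: describing posterior draws with random orderings.** Round $[-1,1]$ to a finite subset $\mathcal A$ with error at most $\eta$, and write $[\cdot]$ for the rounding. Fix $k$ and put $b=\lfloor n/k\rfloor$. Let $\mu$ be the $k$-block law of the rounded source, and define $\varepsilon_k$ for the rounded source as in Appendix B.2.

Let $v=(v_1,\dots,v_b)$ be the complete blocks of a rounded posterior draw, padded with zeros. Generate it block by block, using a fresh race for each $v_j$ whose target $\nu$ is the law of $v_j$ given $(X,y,v_{<j})$. The orderings $\omega_j$ are i.i.d. and independent of $(\theta,X,z)$. By the chain rule,
$$\sum_j\mathbb E\,\mathsf{KL}\big(P_{v_j\mid X,y,v_{<j}}\,\big\|\,\mu\big)=I(v;X,y)+\mathsf{KL}(P_v\|\mu^{\otimes b})\le I(\theta;y\mid X)+n\varepsilon_k .$$
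The inequality uses data processing and the fact that a posterior draw has the same joint law with $(X,y)$ as $\theta$. Hence (12) gives
$$\mathbb E\sum_j\log\frac1{\mu_{\omega_j}(v_j)}\le I(\theta;y\mid X)+n\varepsilon_k+b\log(2\mathsf h).$$

Repeat this construction independently $r$ times. For $\boldsymbol\omega=(\omega_j^a)\in(\Omega^r)^b$, define
$$V(\boldsymbol\omega,\theta)=\mathbb E_{X,z}\min_{v^1,\dots,v^r\in\mathcal S^b}\Big\{\sum_{a=1}^r\Big[\sum_j\log\frac1{\mu_{\omega^a_j}(v^a_j)}+\tfrac12\|\sqrt\lambda X(\theta-v^a)+z\|^2\Big]+\gamma\|\bar v\|^2\Big\}.$$
An unrounded posterior draw has expected squared residual $m$. The average of $r$ conditionally independent draws has expected squared norm $n(\rho-(1-\frac1r)\mathsf{mmse}_n)$. Let $\Gamma_n$ denote the right-hand side of the lemma without the $o(n)$ term. Substituting the generated words into $V$ and using (9), we get
$$\mathbb EV(\boldsymbol\omega,\theta)\le\Gamma_n+Cn\Big(\eta+\varepsilon_k+\frac{\log(2+2k\log|\mathcal A|)}k\Big)+o(n). \tag{13}$$

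**Step 3: removing the randomness.** Let $\kappa$ be the law of $(\omega_j^1,\dots,\omega_j^r)$ on $\Omega^r$. Let $\boldsymbol\omega^\circ$ be a deterministic sequence that takes each value $o\in\Omega^r$ on a single interval of $\kappa(o)b+O(1)$ consecutive blocks.

The value $V(\boldsymbol\omega,[\theta])$ is unchanged when the blocks of $\boldsymbol\omega$ and $[\theta]$ are permuted together. By (9), it changes by at most $C'n\sqrt\alpha+o(n)$ when a fraction $\alpha$ of the pairs $(\boldsymbol\omega_j,[\theta]_j)$ and the incomplete last block are altered. Here $C'$ may depend on $k$ and $\mathcal A$.

By Birkhoff's theorem, the empirical law of the blocks of $[\theta]$ converges almost surely to some $\tau$. It converges to the same $\tau$ on each interval of $\boldsymbol\omega^\circ$, since these intervals have length proportional to $n$. The empirical law of the pairs therefore converges to $\kappa\otimes\tau$ for $\boldsymbol\omega^\circ$. By the law of large numbers, the same is true for the i.i.d. sequence $\boldsymbol\omega$. Bounded convergence gives
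$$\mathbb EV(\boldsymbol\omega^\circ,[\theta])=\mathbb EV(\boldsymbol\omega,[\theta])+o(n).$$
Replacing $[\theta]$ by $\theta$ costs at most $C\eta n$ on each side. So (13) also holds for $\boldsymbol\omega^\circ$.

**Step 4: passing to the universal code.** For an integer $t$, let
$$\mu^\star=\frac1{|\Omega|}\sum_{\omega\in\Omega}\mu_\omega^{\otimes t},$$
a pmf on words of length $tk$. Group the blocks of each $v^a$ into runs of $t$, and replace the last incomplete run by zeros. The sequence $\boldsymbol\omega^\circ$ is constant on all but $O(1)$ runs. The total code length of $v^a$ under $\mu^\star$ thus exceeds its code length in $V(\boldsymbol\omega^\circ,\theta)$ by at most $\frac n{tk}\log|\Omega|+O(1)$.

Apply Definition 1 to $\mu^\star$ with tolerance $\varepsilon\le1$, and replace each $v^a$ by the resulting $w_a\in\mathcal W_n$. By (9), the left-hand side of the lemma is at most
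$$\mathbb EV(\boldsymbol\omega^\circ,\theta)+\frac{rn}{tk}\log|\Omega|+C\varepsilon n+o(n).$$
Combine this with (13), subtract $\Gamma_n$, and divide by $n$. Letting $n\to\infty$, and then $\varepsilon\to0$, $t\to\infty$, $k\to\infty$ and $\eta\to0$ in this order, completes the proof. ∎
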